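\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\title{When Are Players Commonly Meta-certain of Their Belief Model?\\ A Short Proof of Fukuda's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does it take to verify that players are commonly certain of their own belief model? For monotone beliefs, Fukuda (2021) characterizes common certainty of the model in two cases: under Truth Axiom, and under Consistency and Countable Conjunction. This paper derives both characterizations from one observation. Suppose that a player satisfies Truth Axiom or Countable Conjunction, and that the presence or absence of each belief of each player is self-evident to her. Then the events that are self-evident to her together with their complements form a $\sigma$-algebra. The proof takes a few lines and uses only the definitions. It also shows that Consistency is superfluous, and that different players may satisfy different ones of the two axioms.
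\end{abstract}

\section{Introduction}

Since Aumann \cite{Aumann76}, it has been customary to say informally that the players of an interactive model commonly know that model. Fukuda \cite{FukudaTARK} turns this into a condition that can be tested inside the model. Each player has a qualitative-type mapping, which lists the events she believes at each state. The players are commonly certain of the model if every measurable statement about these mappings is common belief wherever it is true.

His main result \cite[Theorem 1]{FukudaTARK} concerns finitely many players with monotone beliefs, and has two parts. Under Truth Axiom, the test is passed if and only if (iff) all the players have the same, fully introspective, knowledge operator. Under Consistency and Countable Conjunction, it is passed iff the presence or absence of any individual belief is common belief wherever it occurs. In both cases, passing the test makes mutual and common belief coincide.

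The objective of this paper is a short, self-contained proof of the whole theorem. The only difficulty is that the test ranges over a $\sigma$-algebra, whereas the characterizing conditions mention only its generators and their complements. Proposition \ref{prop:main} closes this gap by considering the events $E$ such that both $E$ and $E^{c}$ are self-evident to a given player. This collection is closed under complements by construction. A countable union of its members is self-evident by Monotonicity, and either Truth Axiom or Countable Conjunction takes care of the complement of the union in one line.

The route laid out in \cite{FukudaTARK} has three stages before the theorem: a reduction from profiles of signals to single signals, a one-player characterization with separate statements for knowledge and belief (Proposition 1 there), and a two-player version of it (Remark 1 there). Proposition \ref{prop:main} replaces all three. The knowledge part of the theorem then follows from the belief part, and Consistency is never used. Nor is there any need to derive Necessitation or a conjunction property of knowledge, to represent an operator by a collection of events, or to iterate mutual belief. Bypassing the two-player stage has a further benefit, because one of its assertions fails as stated (Remark \ref{rmk:own} below).

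The comparison just made has a limit. The extended abstract \cite{FukudaTARK} prints no proofs, and I have not been able to consult the proofs in its full version \cite{FukudaET}, which is the closest earlier work. I know of no other proof. The simplification claimed here is therefore relative to the route in \cite{FukudaTARK}, and I cannot exclude overlap with the arguments of \cite{FukudaET}.

The ingredients have precedents. The framework and the theorem are Fukuda's, as is the explanation that mutual and common belief coincide because mutual belief becomes publicly evident.\footnote{For an earlier, syntactic, treatment of common knowledge of the model, see Gilboa \cite{Gilboa}.} The definition of common belief through evident events is due to Monderer and Samet \cite{MondererSamet}. That the self-evident events of fully introspective knowledge form an algebra is classical (see Halmos \cite{Halmos} and Samet \cite{Samet}), and Fukuda \cite{FukudaSet} gives the version for $\sigma$-algebras. Collecting the sets that have a property together with their complements is a textbook form of the ``good sets'' argument of measure theory. The contribution here is to apply that device so that it serves knowledge and belief at once. No result from these works is used in the proofs.

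Section \ref{sec:setup} gives the definitions. Section \ref{sec:extension} proves Proposition \ref{prop:main}, and Section \ref{sec:main} deduces the theorem. For completeness, Section \ref{sec:rationality} proves the other theorem of \cite{FukudaTARK}, on correct belief in one's own rationality.

\section{Framework}\label{sec:setup}

The definitions and notation follow \cite{FukudaTARK}. Section \ref{sec:model} describes beliefs, and Section \ref{sec:types} describes the test of common certainty.

\subsection{Belief Models and Their Axioms}\label{sec:model}

Let $I$ be a non-empty finite set of players, and let $\mathcal{D}$ be a $\sigma$-algebra of \textit{events} on a non-empty set $\Omega$. Each player $i$ has a \textit{belief operator} $B_{i}: \mathcal{D} \to \mathcal{D}$. \textit{Monotonicity} is assumed throughout: $B_{i}(E) \subseteq B_{i}(F)$ whenever $E \subseteq F$. Write $(\neg B_{i})(E) := B_{i}(E)^{c}$ and $B_{I}(E) := \bigcap_{i \in I} B_{i}(E)$.

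An event $E$ is \textit{self-evident} to $i$ if $E \subseteq B_{i}(E)$, and \textit{publicly evident} if $E \subseteq B_{I}(E)$. The set $C(E)$ of states at which $E$ is \textit{common belief} is the union of all publicly evident events contained in $B_{I}(E)$. A \textit{belief model} is a tuple $\langle (\Omega, \mathcal{D}), (B_{i})_{i \in I}, C \rangle$ of this kind in which every $C(E)$ is an event.

By definition $C(E) \subseteq B_{I}(E)$, and a publicly evident $E$ is itself one of the events whose union is $C(E)$. Hence
\begin{equation}\label{eq:evident}
E \subseteq C(E) \quad \text{iff} \quad E \subseteq B_{I}(E).
\end{equation}

The following properties of $B_{i}$, each quantified over all events, are assumed only where stated.
\begin{enumerate}
\item \textit{Truth Axiom}: $B_{i}(E) \subseteq E$.
\item \textit{Countable Conjunction}: $\bigcap_{n \in \mathbb{N}} B_{i}(E_{n}) \subseteq B_{i}(\bigcap_{n \in \mathbb{N}} E_{n})$.
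\item \textit{Finite Conjunction}: $B_{i}(E) \cap B_{i}(F) \subseteq B_{i}(E \cap F)$.
\item \textit{Consistency}: $B_{i}(E) \cap B_{i}(E^{c}) = \emptyset$.
\item \textit{Positive Introspection}: $B_{i}(E)$ is self-evident to $i$.
\item \textit{Negative Introspection}: $(\neg B_{i})(E)$ is self-evident to $i$.
\end{enumerate}

\subsection{Common Certainty of the Qualitative-Type Mappings}\label{sec:types}

Player $i$'s \textit{qualitative-type mapping} $t_{B_{i}}: \Omega \to M(\Omega) \subseteq \{0,1\}^{\mathcal{D}}$ is given by $t_{B_{i}}(\omega)(E) = 1$ iff $\omega \in B_{i}(E)$.\footnote{In \cite{FukudaTARK}, $M(\Omega)$ consists of the binary set functions with prescribed logical properties. Here it may be any subset of $\{0,1\}^{\mathcal{D}}$ that contains the values of the mappings.} Its co-domain carries the $\sigma$-algebra $\mathcal{D}_{M}$ generated by the sets $\beta_{E} := \{ \mu \in M(\Omega) \mid \mu(E) = 1 \}$ for $E \in \mathcal{D}$. Thus $t_{B_{i}}^{-1}(\beta_{E}) = B_{i}(E)$.

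\begin{defi}\label{df:certain}
A \textit{test event} is an event $t_{B_{i}}^{-1}(F)$ with $i \in I$ and $F \in \mathcal{D}_{M}$. The players are \textit{commonly certain of the model}, that is, of the profile $(t_{B_{i}})_{i \in I}$, if $T \subseteq C(T)$ for every test event $T$.
\end{defi}

Let $\mathcal{S}$ be the $\sigma$-algebra generated by $\{ B_{i}(E) \mid i \in I,\ E \in \mathcal{D} \}$. Since preimages preserve complements and countable unions,
\begin{equation}\label{eq:test}
\text{all $B_{i}(E)$ and $(\neg B_{i})(E)$ are test events, and all test events lie in $\mathcal{S}$.}
\end{equation}

Definition \ref{df:certain} tests a profile component by component, as in \cite[Section 3.1]{FukudaTARK}. One could demand more, and test the preimage under $(t_{B_{i}})_{i \in I}$ of every set in the product $\sigma$-algebra on $M(\Omega)^{I}$. Property \eqref{eq:test} holds for these test events too. It is all that the proof uses, so Theorem \ref{thm:main} holds under both readings.

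\section{When Does Self-evidence Extend to a $\sigma$-Algebra?}\label{sec:extension}

The following proposition passes from the generators of $\mathcal{S}$ to all of $\mathcal{S}$, for one player at a time.

\begin{prop}\label{prop:main}
In a belief model, let $B_{j}$ satisfy Truth Axiom or Countable Conjunction. If $B_{i}(E)$ and $(\neg B_{i})(E)$ are self-evident to $j$ for all $i \in I$ and $E \in \mathcal{D}$, then so is every event in $\mathcal{S}$.
\end{prop}

\begin{proof}
The collection
\[
\mathcal{K} := \{ E \in \mathcal{D} \mid E \subseteq B_{j}(E) \text{ and } E^{c} \subseteq B_{j}(E^{c}) \}
\]
contains every $B_{i}(E)$ and is closed under complements. Let $U = \bigcup_{n} E_{n}$ with each $E_{n} \in \mathcal{K}$. Monotonicity gives $U \subseteq \bigcup_{n} B_{j}(E_{n}) \subseteq B_{j}(U)$. Under Truth Axiom, it follows that $U = B_{j}(U) \in \mathcal{K}$. Under Countable Conjunction,
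\[
U^{c} = \bigcap_{n} E_{n}^{c} \subseteq \bigcap_{n} B_{j}(E_{n}^{c}) \subseteq B_{j}(U^{c}),
\]
and again $U \in \mathcal{K}$. So $\mathcal{K}$ is a $\sigma$-algebra, and $\mathcal{S} \subseteq \mathcal{K}$.
\end{proof}

\section{Which Belief Models Pass the Test of Common Certainty?}\label{sec:main}

Part (\ref{itm:knowledge}) below is the first part of \cite[Theorem 1]{FukudaTARK}. Part (\ref{itm:belief}) contains the second part, which draws the same conclusion from Consistency and Countable Conjunction for every player.

\begin{thm}\label{thm:main}
Consider a belief model.
\begin{enumerate}
\item \label{itm:knowledge} Let every $B_{i}$ satisfy Truth Axiom. Common certainty of the model holds iff the operators $B_{i}$ are all equal and satisfy (Positive Introspection and) Negative Introspection. In that case, $B_{i} = C$ for all $i \in I$.
\item \label{itm:belief} Let each $B_{i}$ satisfy Truth Axiom or Countable Conjunction, where the choice may depend on $i$. Common certainty of the model holds iff
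\begin{equation}\label{eq:condition}
B_{i}(\cdot) \subseteq C B_{i}(\cdot) \quad \text{and} \quad (\neg B_{i})(\cdot) \subseteq C (\neg B_{i})(\cdot) \quad \text{for all } i \in I.
\end{equation}
In that case, $C = B_{I}$.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{Part (\ref{itm:belief}).} Common certainty implies \eqref{eq:condition} by \eqref{eq:test}. Conversely, assume \eqref{eq:condition}. By \eqref{eq:evident}, Proposition \ref{prop:main} applies to every player, so every event in $\mathcal{S}$ is publicly evident. Common certainty follows from \eqref{eq:evident} and \eqref{eq:test}. Moreover, $B_{I}(E) \in \mathcal{S}$ is publicly evident, so $C(E) = B_{I}(E)$ by the definition of $C$.

\textit{Part (\ref{itm:knowledge}).} Under common certainty, for all $i, j \in I$ and $E \in \mathcal{D}$,
\[
B_{i}(E) \subseteq C B_{i}(E) \subseteq B_{j} B_{i}(E) \subseteq B_{j}(E),
\]
where the last step uses Truth Axiom for $i$ and Monotonicity for $j$. Thus, on either side of the asserted equivalence, all players have the same operator $B = B_{I}$. By \eqref{eq:evident}, condition \eqref{eq:condition} then says exactly that $B$ satisfies Positive and Negative Introspection. Part (\ref{itm:belief}) gives the equivalence and $C = B$.

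Finally, Positive Introspection may be omitted, for the usual reason. By Truth Axiom and Negative Introspection, $N := (\neg B)(E)$ satisfies $N = B(N)$. Hence $B(E) = (\neg B)(N)$, which is self-evident by Negative Introspection.
\end{proof}

The proof of the main theorem is now complete. Two remarks show what the hypotheses of Proposition \ref{prop:main} are for. The first shows that the extension to $\mathcal{S}$ is not automatic.

\begin{rmk}\label{rmk:finite}
In Part (\ref{itm:belief}), Countable Conjunction cannot be weakened to Finite Conjunction, even with Consistency. Let $\Omega = \mathbb{N} \cup \{ \infty \}$, let all subsets be events, and let $\mathcal{U}$ be a non-principal ultrafilter on $\mathbb{N}$. Give every player the operator
\[
B(E) := \begin{cases} E \cup \{ \infty \} & \text{if } E \cap \mathbb{N} \in \mathcal{U}, \\ E \setminus \{ \infty \} & \text{otherwise.} \end{cases}
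\]
It preserves complements and finite intersections, and $BB = B$. It therefore satisfies Monotonicity, Consistency, Finite Conjunction, and both introspection properties, so \eqref{eq:condition} holds by \eqref{eq:evident}. Yet $\{ \infty \} = \bigcap_{n \in \mathbb{N}} (\neg B)(\{ n \})$ is a test event, and $C(\{ \infty \}) \subseteq B(\{ \infty \}) = \emptyset$.
\end{rmk}

The second remark concerns the step $U = B_{j}(U) \in \mathcal{K}$, which uses the fact that player $j$'s own beliefs are among the generators.

\begin{rmk}\label{rmk:own}
According to \cite[Remark 1 (2a)]{FukudaTARK}, if $B_{1}$ satisfies Truth Axiom and all $B_{2}(E)$ and $(\neg B_{2})(E)$ are self-evident to player $1$, then so is $t_{B_{2}}^{-1}(F)$ for every $F \in \mathcal{D}_{M}$. This requires a further hypothesis. Let $\Omega = \{ a, b, c \}$, with all subsets as events. Let $B_{i}(E)$ be the union of the members of $\mathcal{G}_{i}$ contained in $E$, where
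\[
\mathcal{G}_{1} := \{ \{a\}, \{a,b\}, \{b,c\}, \{c\} \} \quad \text{and} \quad \mathcal{G}_{2} := \{ \{a\}, \{a,b\}, \Omega \}.
\]
Both operators satisfy Monotonicity and Truth Axiom. The values of $B_{2}$ are $\emptyset$, $\{a\}$, $\{a,b\}$, and $\Omega$, and these sets and their complements are self-evident to player $1$. However, $t_{B_{2}}^{-1}(\beta_{\{a,b\}} \setminus \beta_{\{a\}}) = \{ b \}$ and $B_{1}(\{ b \}) = \emptyset$. This does not conflict with Proposition \ref{prop:main} or Theorem \ref{thm:main}: since $\{ b \} = (\neg B_{1})(\{ a, c \})$, player $1$ violates Negative Introspection.
\end{rmk}

\section{When Is a Player's Belief in Her Own Rationality Correct?}\label{sec:rationality}

This section is independent of Sections \ref{sec:extension} and \ref{sec:main}. It records a direct proof of \cite[Theorem 2]{FukudaTARK}, for which I claim no new idea.

Add a game to the belief model. Player $i$ has a non-empty, at most countable, action set $A_{i}$, and a preference relation over action profiles with strict part $\succ_{i}$. She also has a strategy $\sigma_{i}: \Omega \to A_{i}$ such that $[a] := \sigma_{i}^{-1}(\{ a \})$ is an event for each $a \in A_{i}$. For $a, a' \in A_{i}$, let
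\[
[a' \succ_{i} a] := \{ \omega \in \Omega \mid (a', \sigma_{-i}(\omega)) \succ_{i} (a, \sigma_{-i}(\omega)) \}.
\]
Player $i$ is \textit{rational} on the set
\[
\mathrm{RAT}_{i} := \{ \omega \in \Omega \mid \omega \notin B_{i}([a' \succ_{i} \sigma_{i}(\omega)]) \text{ for all } a' \in A_{i} \}.
\]
These sets are events because there are at most countably many action profiles.

Player $i$ is \textit{certain of her own strategy} if $[a]$ is self-evident to her for every $a \in A_{i}$. Her operator is \textit{compatible with informativeness} if, whenever $\omega \in B_{i}(E)$, there is $\omega' \in E$ at which she believes every event that she believes at $\omega$. The statement in \cite{FukudaTARK} is the Finite Conjunction case of the following.

\begin{thm}\label{thm:rationality}
In a belief model with a game as above, let player $i$ be certain of her own strategy. If $B_{i}$ is compatible with informativeness and satisfies Finite Conjunction or Consistency, then $B_{i}(\mathrm{RAT}_{i}) \subseteq \mathrm{RAT}_{i}$.
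\end{thm}

\begin{proof}
Compatibility forces $B_{i}(\emptyset) = \emptyset$, so Consistency holds in either case. Given $\omega \in B_{i}(\mathrm{RAT}_{i})$, choose $\omega' \in \mathrm{RAT}_{i}$ at which $i$ believes every event that she believes at $\omega$. At $\omega'$ she believes both $[\sigma_{i}(\omega)]$ and $[\sigma_{i}(\omega')]$. By Monotonicity and Consistency these events intersect, so $\sigma_{i}(\omega) = \sigma_{i}(\omega') =: a$. At $\omega'$ she believes no event $[a' \succ_{i} a]$, and hence she believes none at $\omega$. Thus $\omega \in \mathrm{RAT}_{i}$.
\end{proof}

\end{document}
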